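# A Quadratic Lower Bound on the Order of Dissipative Models of Two-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a discrete two-dimensional (2-D) Roesser model needs before its dissipativity can be shown by a separable storage function $V_h(x_h)+V_v(x_v)$. First, for every $n\ge4$ we construct a stable single-input single-output linear plant of bidegree $(n,n)$ with $\mathcal L_2$ gain below one. It has a realization with $3n$ states, but no realization with fewer than $2n^2-8n+12$ states has a separable storage function that certifies gain at most one. The storage function need not be quadratic or continuous. Next, $2n^2+4$ states are shown to suffice for every such plant, so the leading term is exact. Then the lower bound is carried over to passivity, and to the passivity-level conditions of Yan, Su, Gupta and Antsaklis for a networked loop with a unit-delay controller. The bounds concern exact certification: the gain of the constructed plants may be very close to one.

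## I. Introduction

Two-dimensional systems describe signals that evolve along two coordinates, as in image filters, repetitive processes and heat exchangers. Their standard state-space form is the Roesser model [2], which has a horizontal state $x_h$ and a vertical state $x_v$. Yan, Su, Gupta and Antsaklis [1] used dissipativity [3] to analyze such systems under sampling, quantization and event-triggered transmission. Their results rest on storage functions of the form $V_h(x_h)+V_v(x_v)$. They point out that this form is conservative compared with frequency-dependent functions such as those of [4], but they do not measure the loss.

A stable Roesser model can fail to have a block-diagonal quadratic Lyapunov function [5]. A failure of this kind depends on the realization, so one may try another realization of the same plant. For lossless scalar plants of bidegree $(n_1,n_2)$, this works with the minimal number $n_1+n_2$ of states [6], [7]. Lossy plants can be embedded in lossless ones [8], [9]; see the survey [10]. Knese [7], using Dritschel's factorization theorem [11], proved that every rational function bounded by one on the bidisk has a finite-dimensional contractive realization. Baran, Pikul, Woerdeman and Wojtylak [12] recently gave real-coefficient and positive-real versions. Separable storage is therefore exact once enough states are added. We know of no earlier lower bound on the number of states that is superlinear in $n_1+n_2$.

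The main contribution of this work is such a bound, with the best possible leading constant. For scalar plants of bidegree $(n_1,n_2)$ and gain at most one, the worst-case number of states needed to certify that gain is
$$2n_1n_2+O(n_1+n_2).$$
An ordinary realization needs at most $n_1+2n_2$ states. In one dimension there is no such gap, by the Kalman–Yakubovich–Popov lemma.

The proof shows that the characteristic polynomial of a contractive realization contains two stable sum-of-squares multipliers, one from the input side and one from the output side. We then construct a positive trigonometric polynomial that forces each multiplier to have degree at least about $n_1n_2$. Excluding a multiplier by rescaling and passing to a limit is an idea of Reznick [13]; see also Scheiderer [14]. Our local obstructions resemble Motzkin's polynomial [15], and we join them at separate scales in the manner of Viro's patchworking [16]. The matching upper bound follows the embedding approach of [8], [9], with a degree count based on a theorem of Witt [17].

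Section II gives the definitions and formulates the problem. Section III states the results, Section IV illustrates the construction, and Section V concludes.

**Notation:** $\mathbb D$ is the open unit disk and $\mathbb T$ is the unit circle. The total degree of a polynomial is written $\deg$, and its bidegree is the pair of its degrees in $z_1$ and $z_2$. A polynomial is *stable* if it has no zero in $\mathbb D^2$. We write $\|G\|_\infty=\sup_{\mathbb D^2}|G|$, which is the $\mathcal L_2$ gain under zero boundary conditions. The space $\mathcal T(n_1,n_2)$ is the real span of the functions $\operatorname{Re}(z_1^az_2^b)$ on $\mathbb T^2$ with $|a|\le n_1$ and $0\le b\le n_2$.

## II. Backgrounds

### A. Preliminaries

Consider the discrete 2-D system
$$x_h(i+1,j)=f_h(x,u),\qquad x_v(i,j+1)=f_v(x,u),\qquad y(i,j)=f_y(x,u),\tag{1}$$
where $x=(x_h,x_v)\in\mathbb R^{n_h}\times\mathbb R^{n_v}$ and $u\in\mathbb R$ are evaluated at $(i,j)$, and $y\in\mathbb R$. Its *order* is $n_h+n_v$. We write $x^+=(x_h^+,x_v^+)=(f_h,f_v)$.

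In the linear case,
$$\begin{bmatrix}x^+\\ y\end{bmatrix}=\Gamma\begin{bmatrix}x\\ u\end{bmatrix},\qquad \Gamma=\begin{bmatrix}A&B\\ C&D\end{bmatrix}.\tag{2}$$
With $Z=\operatorname{diag}(z_1I_{n_h},z_2I_{n_v})$, the transfer function and the characteristic polynomial are
$$G(z)=D+C(I-ZA)^{-1}ZB,\qquad \chi(z)=\det(I-ZA).$$
We call (2) a *realization* of $G$. It is *contractive* if $\|\Gamma\|\le1$.

**Definition 1** ([1, Definitions 2 and 3]). System (1) is *dissipative* for a quadratic supply rate $w$ if there are nonnegative real-valued functions $V_h,V_v$ such that, for all $x$ and $u$,
$$V_h(x_h^+)+V_v(x_v^+)\le V_h(x_h)+V_v(x_v)+w(u,y).\tag{3}$$
The system is FGS$(\gamma)$ if $w=\gamma^2u^2-y^2$, and IF-OFP$(\rho,\nu)$ if $w=uy-\rho y^2-\nu u^2$. It is *passive* if it is IF-OFP$(0,0)$.

In [1], the inequality is stated on rectangles. Inequality (3) is the case of a single site, and summing it gives the general case. A contractive realization is FGS$(1)$ with storage function $|x|^2$.

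**Definition 2.** A *model* of $G$ is either a realization of $G$, or a nonlinear system (1) whose maps vanish and are differentiable at the origin and whose linearization realizes $G$. For nonlinear models, storage functions are required to vanish at the origin.

We use the following theorem on lossless systems.

**Lemma 1** (Kummert [6]; see also [7, Theorem 1.4]). *Let $U$ be a square rational matrix with real coefficients, analytic on $\mathbb D^2$ and unitary almost everywhere on $\mathbb T^2$. Suppose $\det U$ is a ratio of polynomials of bidegree at most $(m_1,m_2)$. Then $U$ has a realization (2), with vector input and output, in which $\Gamma$ is real orthogonal, $n_h\le m_1$ and $n_v\le m_2$.*

The sizes in [7] are the McMillan degrees of the one-variable slices of $U$. For square inner matrices, these equal the degrees of the determinants.

### B. Problem Formulation

Let $\mathcal G(n_1,n_2)$ be the set of functions $G=q/p$ with $\|G\|_\infty\le1$, where $p,q$ are real polynomials of bidegree at most $(n_1,n_2)$ and $p$ is stable.

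Every such $G$ has a realization of order $n_1+2n_2$ [18]. Indeed, normalize $p(0)=1$ and write $v=u+(1-p)v$ and $y=qv$. Store $n_1$ horizontal delays of $v$, and evaluate each of the two products by Horner's rule in $z_2$.

Let $N(G)$ be the least order of an FGS$(1)$ model of $G$. The problem is to determine
$$N^*(n_1,n_2)=\sup\{N(G):G\in\mathcal G(n_1,n_2)\}.$$

This quantity also limits the networked results of [1]. For an IF-OFP$(\rho_p,\nu_p)$ plant and an IF-OFP$(\rho_c,\nu_c)$ controller, the hypotheses of [1, Theorems 3 and 4] imply
$$\rho_p+\nu_c>0,\qquad \rho_c+\nu_p>0.\tag{4}$$
Conversely, (4) implies the conditions on the levels in those theorems when the quantizers are fine enough. We also ask how large a plant model must be for (4) to hold.

## III. Main Results

We first reduce the problem to one about sums of squares, then state the lower and upper bounds, and finally return to the feedback loop. All proofs are in the appendix.

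### A. From Storage Functions to Sums of Squares

Nonquadratic storage functions and nonlinear models do not lower the order.

**Lemma 2.** *Let $|G(0)|<1$. Suppose that $G$ has an FGS$(1)$ model of order $N$, or that $(1+G)/(1-G)$ has a passive model of order $N$. Then $G$ has a contractive realization of order at most $N$.*

**Definition 3.** A *$(d,M)$-certificate* for a function $T$ on $\mathbb T^2$ is an identity
$$|r|^2T=\sum_l|g_l|^2\quad\text{on }\mathbb T^2,$$
where $r$ and the finitely many $g_l$ are complex polynomials, $r$ is stable, $\deg r\le d$ and $\deg g_l\le M$.

**Lemma 3.** *Let $p,q$ be coprime. If $q/p$ has a contractive realization of order $N$ with characteristic polynomial $\chi$, then $|p|^2-|q|^2$ has a $(d,N)$-certificate for an integer $d$ with*
$$\deg p+2d\le\deg\chi\le N.\tag{5}$$

The factor two in (5) is needed to reach the sharp constant.

### B. Lower Bound on the Order

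**Assumption 1.** The integers $n_1,n_2$ satisfy $n_1\ge n_2\ge2$ and $n_1+n_2\ge8$.

Under this assumption, put
$$m=\Big\lfloor\frac{n_1+n_2}{2}\Big\rfloor,\qquad J=\min\{n_2-1,\,m-3\},\qquad k_j=m-2-j,$$
$$\kappa=2\sum_{j=1}^Jk_j,\qquad L=n_1+n_2+2\kappa.$$
Here $k_j\ge1$ for $j\le J$. Extending the sum to $j=n_2-1$ adds only nonpositive terms, so $\kappa\ge(n_2-1)(n_1-5)$. Hence
$$L\ge 2n_1n_2-n_1-9n_2+10.\tag{6}$$
When $n_1=n_2=n$, we have $\kappa=(n-2)(n-3)$ and $L=2n^2-8n+12$.

**Theorem 1.** *Under Assumption 1, for every integer $M\ge0$ there is a strictly positive $T\in\mathcal T(n_1,n_2)$ that has no $(\kappa-1,M)$-certificate.*

A positive multiple of this $T$ can be written as $|p|^2-|q|^2$, with $p$ stable and with no increase in bidegree. This leads to the main result.

**Theorem 2.** *Let Assumption 1 hold and let $M\ge L$. There is a nonempty open set of pairs $(p,q)$ of real polynomials of bidegree at most $(n_1,n_2)$ for which $p$ has no zero in $\overline{\mathbb D}^2$, the plant $G=q/p$ has $\|G\|_\infty<1$, and:*

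1. *every FGS$(1)$ model of $G$ has order at least $L$;*
2. *every contractive realization of $G$ of order at most $M$ has $\deg\chi\ge L$.*

**Remark 1.** A natural way to relax the block-diagonal matrix inequality of [1, Theorem 1] is to append delayed copies of the states and the input. This leaves $\chi$ unchanged. If the enlarged realization satisfies that inequality for FGS$(1)$, a block-diagonal change of coordinates makes it contractive. By part 2, an enlargement of a realization of order less than $L$ must then have order greater than $M$. Since $M$ is arbitrary, the number of copies needed cannot be bounded in terms of the bidegree.

### C. Sharpness of the Leading Term

**Theorem 3.** *For $n_1,n_2\ge1$, every $G\in\mathcal G(n_1,n_2)$ has a real contractive realization of order at most $2n_1n_2+4$.*

Thus, under Assumption 1,
$$2n_1n_2-n_1-9n_2+10\le N^*(n_1,n_2)\le2n_1n_2+4.$$
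In particular, $N^*(n_1,n_2)/(2n_1n_2)\to1$ as $\min(n_1,n_2)\to\infty$.

### D. Passivity and the Networked Loop

**Theorem 4.** *Let $G$ be a plant given by Theorem 2.*

1. *The function $(p+q)/(p-q)$ has no poles and has positive real part on $\overline{\mathbb D}^2$. Each of its passive models has order at least $L$.*
2. *Let the controller be the one-state unit delay $y_c(i,j+1)=u_c(i,j)$. If a model of $G$ and this controller have IF-OFP levels satisfying (4), then the model has order at least $L$. Some realization of $G$ of order at most $2n_1n_2+4$ has such levels.*

For this loop, the conditions of [1] can be met with fine enough quantizers, but only with a plant model of order at least $L$. No sharper estimate of the quantization or triggering errors can lower that order while (4) remains among the hypotheses.

**Remark 2.** The plants in Theorem 2 are obtained by choosing several parameters sufficiently small, and we do not estimate $1-\|G\|_\infty$. The theorem gives no lower bound for certifying the gain up to a fixed factor greater than one.

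## IV. Example

The simplest local obstruction is
$$(1-st^2)^2+\tfrac14\,s(s+1)(s-1)^2\,t^2.$$
It is nonnegative on $\mathbb R^2$ and is not a sum of squares. The version with $k$ double roots at $s=1,\dots,k$ forces a multiplier $|r(s)|^2$ to have $\deg r\ge k$; see Lemma 5.

Take $n_1=n_2=5$, so that $J=2$, $k_1=2$ and $k_2=1$. Appendix D combines two obstructions in
$$1+b_1(\tau)t^2+\lambda_2b_2(\tau)t^4+\lambda_3b_3(\tau)t^6.$$
Here $\tau=\operatorname{Re}z$ describes position along the diagonal $z_1=z_2=z$ of $\mathbb T^2$, and $t$ is a magnified distance from it. The polynomials $b_1,b_2,b_3$ have degrees $8,6,2$. The weights $\lambda_2,\lambda_3$ have orders $\delta^{10},\delta^{26}$ for a small $\delta$.

The first obstruction appears within $O(\delta)$ of a point $\tau_1$, at $t$ of order $\delta^{-3}$. The second appears near another point $\tau_2$, at $t$ of order $\delta^{-7}$. Each $\tau_j$ corresponds to two points of $\mathbb T$, so a multiplier needs $2(2+1)=6$ roots. Lemma 3 then gives at least $10+2\cdot6=22$ states.

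The table compares the orders at bidegree $(n,n)$.

| $n$ | Ordinary realization | Lower bound (Theorem 2) | Upper bound (Theorem 3) |
|---|---|---|---|
| 5 | 15 | 22 | 54 |
| 10 | 30 | 132 | 204 |
| 100 | 300 | 19,212 | 20,004 |

## V. Conclusion

We have determined to leading order the number of states that separable storage functions require for exact gain certification of scalar linear discrete 2-D plants. At bidegree $(n,n)$ the worst case is $2n^2+O(n)$, although $3n$ states realize the plant. The lower bound also applies to passivity and to the networked stability conditions of [1]. The lower-order terms are not determined here.

## Appendix

### A. Auxiliary Results

**Lemma 4.** *Let $\mathcal W$ be a finite-dimensional space of complex functions on a set. The finite sums $\sum_l|g_l|^2$ with $g_l\in\mathcal W$ form a set that is closed under pointwise limits.*

*Proof.* Choose points $t_a$ and a basis $e=(e_a)$ of $\mathcal W$ with $e_a(t_b)=\delta_{ab}$. The sums are exactly the functions $F=e^*Pe$ with $P\succeq0$. Since $P_{aa}=F(t_a)$, the matrices of a pointwise convergent sequence are bounded. A convergent subsequence of them represents the limit. ∎

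For $k\ge1$, define
$$\Pi_k(s)=\frac{s(s+1)}{((k+1)!)^2}\prod_{l=1}^k(s-l)^2.$$
This polynomial is nonnegative outside $(-1,0)$. On $(-1,0)$ it is negative, with $|\Pi_k(s)|\le|s|$. Consequently $\Pi_k(s)-2s$ is negative only on a bounded subset of $(0,\infty)$, and there its absolute value is at most $2s$.

**Lemma 5.** *For each $k\ge1$ there is $\theta_k\in(0,1)$ with the following property. Put*
$$S_k(s)=\theta_k\big(\Pi_k(s)-2s\big),\qquad F_k(s,t)=1+S_k(s)t^2+s^2t^4.$$
*If $0\ne r\in\mathbb C[s]$, $\deg r<k$ and $a\ge0$ is an integer, then $|r(s)|^2t^{2a}F_k(s,t)$ is not a sum of squares in $\mathbb R[s,t]$.*

*Proof.* In such a sum, every squared polynomial is divisible by $t^a$. We may therefore take $a=0$.

First put $1$ in place of $\theta_k$, and let $\omega=|r|^2$. Suppose
$$\omega F_k=\sum_l(a_l+b_lt+c_lt^2)^2,\qquad a_l,b_l,c_l\in\mathbb R[s].$$
Comparing the coefficients of $1$, $t^4$ and $t^2$ gives
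$$\sum a_l^2=\omega,\qquad \sum c_l^2=s^2\omega,\qquad \sum b_l^2+2\sum a_lc_l=\omega(\Pi_k-2s).$$
Thus $c_l=s\hat c_l$ for polynomials $\hat c_l$ with $\sum\hat c_l^2=\omega$. The polynomial $E=\sum(a_l+\hat c_l)^2$ satisfies
$$0\le E\le4\omega,\qquad sE+\sum b_l^2=\omega\Pi_k.$$
The second relation makes $E$ vanish at $1,\dots,k$. These zeros are at least double because $E\ge0$. The first relation gives $\deg E<2k$, so $E=0$. Then $\omega\Pi_k\ge0$ on $\mathbb R$, which is false on $(-1,0)$.

Now suppose the assertion fails for a sequence of values $\theta_k\uparrow1$. Normalize the coefficients of $r$ and pass to a convergent subsequence. The squared polynomials have bounded degree, so Lemma 4 gives a representation at $\theta_k=1$. This has just been excluded. ∎

**Lemma 6** (Witt [17]). *Let $Y$ be a smooth, projective, geometrically irreducible curve over $\mathbb R$. A function in $\mathbb R(Y)$ that is nonnegative at every real point where it is defined is a sum of two squares in $\mathbb R(Y)$. The set of real points may be empty.*

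### B. Proof of Lemma 2

*Step 1: a lower semicontinuous storage function for the linearization.* We find lower semicontinuous functions $W_h,W_v$ with values in $[0,\infty]$, finite at the origin, such that $W=W_h+W_v$ satisfies
$$W(Ax+Bu)\le W(x)+w(u,Cx+Du).\tag{7}$$

For a linear model, take the lower semicontinuous envelopes of $V_h$ and $V_v$. Apply (3) along sequences that attain these envelopes at $x_h$ and $x_v$, and take lower limits.

For a nonlinear model, use the compactness theorem for Γ-convergence [19, Theorem 8.5]. Along a sequence $\epsilon\to0$, there is a lower semicontinuous $W_h$ such that
$$\liminf\epsilon^{-2}V_h(\epsilon x_{h,\epsilon})\ge W_h(x_h)\quad\text{whenever }x_{h,\epsilon}\to x_h,$$
with convergence to $W_h(x_h)$ for at least one such sequence. Along a subsequence, the same holds for $V_v$ and some $W_v$. Both limits vanish at the origin. Choose sequences that attain $W_h(x_h)$ and $W_v(x_v)$, apply (3) at $(\epsilon x_\epsilon,\epsilon u)$, and divide by $\epsilon^2$. Differentiability at the origin gives (7).

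In the passive case, substitute $u'=(y+u)/2$ and $y'=(y-u)/2$. This is well posed because $1+D=2/(1-G(0))\ne0$. The new system realizes $G$, and $uy=u'^2-y'^2$. Hence we may assume $w=u^2-y^2$.

*Step 2: restriction to reachable subspaces.* Set $X_h^0=X_v^0=\{0\}$. Let $X_h^{l+1}$ and $X_v^{l+1}$ be the horizontal and vertical projections of
$$A(X_h^l\oplus X_v^l)+\operatorname{ran}B.$$
These subspaces increase and eventually equal some $X_h,X_v$. The space $X_h\oplus X_v$ contains $\operatorname{ran}B$ and is invariant under $A$ and $Z$. Restricting to it preserves $G$.

Each vector in $X_h^{l+1}$ or $X_v^{l+1}$ has a preimage $(x,u)\in X_h^l\oplus X_v^l\oplus\mathbb R$ whose norm is at most a fixed multiple of its own. Induction using (7) therefore gives $W(x)\le K(1+|x|^2)$ on $X_h\oplus X_v$, for some $K$. We work on this space from now on.

*Step 3: a covariance inequality.* For $Y\succeq0$, let $\psi_h(Y)$ be the infimum of $\mathbb E\,W_h(\xi)$ over centered Gaussian vectors $\xi$ with covariance $\succeq Y$. Define $\psi_v$ in the same way. Both functions are finite and nondecreasing.

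Let $(x_h,x_v,u)$ be centered and jointly Gaussian. Denote the covariances of $x_h,x_v,x_h^+,x_v^+$ by $Y_h,Y_v,Y_h^+,Y_v^+$. Adding independent centered Gaussian noises to $x_h$ and $x_v$ produces any two larger state covariances. It leaves $u$ unchanged and can only increase the covariances of $x_h^+$, $x_v^+$ and $y$. Taking expectations in (7), and then the infimum over the noises, gives
$$\psi_h(Y_h^+)+\psi_v(Y_v^+)+\mathbb Ey^2\le\psi_h(Y_h)+\psi_v(Y_v)+\mathbb Eu^2.$$
Therefore the three entries of
$$\big(Y_h^+-Y_h,\;Y_v^+-Y_v,\;\mathbb Ey^2-\mathbb Eu^2\big)\tag{8}$$
cannot all be positive definite.

*Step 4: separation.* We finish with the separation argument familiar from the S-procedure. The triple (8) is linear in the joint covariance, so these triples form a convex cone. Separate it from the open cone of positive definite triples, and specialize to covariances of rank one. This gives $P=\operatorname{diag}(P_h,P_v)\succeq0$ and $\lambda\ge0$, not both zero, with
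$$(x^+)^TPx^++\lambda y^2\le x^TPx+\lambda u^2\quad\text{for all }x,u.$$
If $\lambda=0$, induction shows that $P$ vanishes on every $X_h^l\oplus X_v^l$, so $P=0$. Thus we may take $\lambda=1$.

The map $(P^{1/2}x,u)\mapsto(P^{1/2}x^+,y)$ is then well defined and contractive. Extend it by zero on the orthogonal complement of its domain. Since $P^{1/2}$ commutes with $Z$, the resulting contractive system matrix realizes $G$. ∎

### C. Proof of Lemma 3

The polynomial $\chi$ is stable because $\|ZA\|<1$ on $\mathbb D^2$, and $\deg\chi\le N$. Define
$$\xi=(I-ZA)^{-1}ZB,\qquad \eta=C(I-ZA)^{-1}.$$
Since $G=D+C\xi=D+\eta ZB$, the least common denominators of $\xi$ and $\eta$ have the forms $pr_1$ and $pr_2$. Both divide $\chi$, so $r_1$ and $r_2$ are stable.

We claim that $pr_1r_2$ divides $\chi$. The rank-one update formulas for the inverse and the determinant give
$$\operatorname{adj}(I-ZA-ZBC)=(1+D-G)\operatorname{adj}(I-ZA)+\chi\,\xi\eta.$$
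Hence $p\chi\,\xi\eta$ is a polynomial matrix.

Let an irreducible polynomial have multiplicities $a$ and $b$ in $pr_1$ and $pr_2$. If both are positive, some entry of $\xi\eta$ has a pole of order $a+b$ along it. Its multiplicity in $p\chi$ is then at least $a+b$. If $a=0$ or $b=0$, the same holds because both denominators divide $\chi$. Thus $p^2r_1r_2$ divides $p\chi$, which proves the claim. In particular, (5) holds with $d=\min(\deg r_1,\deg r_2)$.

Next,
$$\Gamma\begin{bmatrix}\xi\\1\end{bmatrix}=\begin{bmatrix}Z^{-1}\xi\\G\end{bmatrix},\qquad \begin{bmatrix}\eta Z&1\end{bmatrix}\Gamma=\begin{bmatrix}\eta&G\end{bmatrix}.$$
On $\mathbb T^2$ the matrix $Z$ is unitary. Away from the zeros of $\chi$, it follows that
$$1-|G|^2=\left|(I-\Gamma^T\Gamma)^{1/2}\begin{bmatrix}\xi\\1\end{bmatrix}\right|^2=\left|\begin{bmatrix}\eta Z&1\end{bmatrix}(I-\Gamma\Gamma^T)^{1/2}\right|^2.$$
Multiply the first expression by $|pr_1|^2$ and the second by $|pr_2|^2$. The resulting polynomial vectors have degree at most $N$, because $\chi$, $\chi\xi$ and $\chi\eta Z$ do. By continuity, each of $r_1,r_2$ gives a certificate for $|p|^2-|q|^2$ on all of $\mathbb T^2$. ∎

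### D. Proof of Theorem 1

Let $\mathcal C$ be the set of functions $H$ on $\mathbb T\times\mathbb R$ that satisfy an identity
$$|r(z)|^2H(z,t)=\sum_l|g_l(z,t)|^2,\tag{9}$$
where $0\ne r\in\mathbb C[z]$, $\deg r<\kappa$, and the polynomials $g_l$ have degree at most $M$ in each variable. Normalizing $r$ and applying Lemma 4 shows that $\mathcal C$ is closed under pointwise limits.

We construct a positive function outside $\mathcal C$ and then place it along the diagonal of $\mathbb T^2$. Write $\zeta(v)=(1+iv)/(1-iv)$.

*Step 1: joining the obstructions.* Fix distinct $\tau_0,\dots,\tau_J\in(-1,1)$, and put $e_j=\deg S_{k_j}=2k_j+2\ge4$. For $\delta>0$, define
$$b_0=1,\qquad b_{J+1}(\tau)=(\tau-\tau_J)^2,$$
$$b_j(\tau)=(\tau-\tau_{j-1})^2\,\delta^{e_j}S_{k_j}\!\Big(\frac{\tau-\tau_j}{\delta}\Big),\qquad 1\le j\le J.$$
The definitions of $k_j$ and $J$ give
$$\deg b_j\le n_1+n_2-2j,\qquad 0\le j\le J+1.\tag{10}$$

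For $1\le j\le J$, the polynomial $b_j$ converges as $\delta\to0$ to a positive multiple of $(\tau-\tau_{j-1})^2(\tau-\tau_j)^{e_j}$. Hence there are positive constants $\alpha_j,\beta_j,\gamma_j$ such that, at $\tau=\tau_j+\delta s$,
$$\begin{aligned}b_{j-1}&=\alpha_j(1+o(1)),\\ b_j&=\beta_j\delta^{e_j}S_{k_j}(s)(1+o(1)),\\ b_{j+1}&=\gamma_j\delta^2s^2(1+o(1)).\end{aligned}\tag{11}$$
The error terms are uniform for bounded $s$.

Define positive weights by $\lambda_0=\lambda_1=1$ and
$$\lambda_{j-1}\lambda_{j+1}\alpha_j\gamma_j\delta^2=(\lambda_j\beta_j\delta^{e_j})^2,\qquad1\le j\le J.\tag{12}$$
Set
$$H_\delta(z,t)=\sum_{j=0}^{J+1}\lambda_jb_j(\operatorname{Re}z)\,t^{2j}.$$

*Step 2: $H_\delta\ge0$ for small $\delta$.* The coefficient $b_j$ is negative only at points $\tau_j+\delta s$ with $S_{k_j}(s)<0$. Such $s$ are positive and bounded, and they satisfy $|S_{k_j}(s)|\le2\theta_{k_j}s$. For small $\delta$, at most one coefficient is therefore negative at any point.

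Where $b_j<0$, its two neighbors are positive by (11). Moreover, (11) and (12) give
$$\frac{(\lambda_jb_j)^2}{\lambda_{j-1}b_{j-1}\,\lambda_{j+1}b_{j+1}}\le4\theta_{k_j}^2(1+o(1))<4.$$
So these three terms of $H_\delta$ have a nonnegative sum. All other terms are nonnegative.

*Step 3: each obstruction is a limit of $H_\delta$.* Fix $1\le j\le J$, and put
$$\sigma=\frac{\lambda_{j-1}\alpha_j}{\lambda_j\beta_j\delta^{e_j}},\qquad \mu_l=\frac{\lambda_l\sigma^l}{\alpha_j\lambda_{j-1}\sigma^{j-1}}.$$
By (12),
$$\mu_{j-1}=\frac1{\alpha_j},\qquad \mu_j=\frac1{\beta_j\delta^{e_j}},\qquad \mu_{j+1}=\frac1{\gamma_j\delta^2},$$
and $\mu_{l+1}/\mu_l=o(\mu_l/\mu_{l-1})$ for $1\le l\le J$.

Since $\mu_{j+1}/\mu_j=O(\delta^2)$, all later ratios are $o(\delta^2)$. Thus $\mu_l\to0$ for $l\ge j+2$. Since $\mu_j/\mu_{j-1}\to\infty$, all earlier ratios also tend to infinity. Thus $\mu_l\to0$ for $l\le j-2$. The polynomials $b_l$ stay bounded on $[-1,1]$.

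Let $z_0$ be either point of $\mathbb T$ with real part $\tau_j$, and let $c=-1/(2\operatorname{Im}z_0)$. The point $z=z_0\zeta(c\delta s)$ has real part $\tau_j+\delta s+O(\delta^2)$. By (11),
$$\frac{H_\delta\big(z_0\zeta(c\delta s),\sqrt\sigma\,t\big)}{\alpha_j\lambda_{j-1}\sigma^{j-1}}\longrightarrow t^{2j-2}F_{k_j}(s,t)\tag{13}$$
for every $(s,t)\in\mathbb R^2$.

*Step 4: $H_\delta\notin\mathcal C$ for small $\delta$.* Suppose (9) holds along a sequence $\delta\to0$, with multipliers $r_\delta$. Pass to a subsequence on which their degree is constant and their roots converge in the Riemann sphere.

The $2J$ points of $\mathbb T$ with real parts $\tau_1,\dots,\tau_J$ are distinct, and $\deg r_\delta<2\sum k_j$. Hence there are an index $j$ and a point $z_0\in\mathbb T$ with real part $\tau_j$ to which fewer than $k_j$ roots converge, counted with multiplicity.

Make the substitution in (13). A root $a$ of $r_\delta$ gives the factor
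$$(1-ic\delta s)(z-a)=(z_0-a)+ic\delta(z_0+a)s.$$
Normalize each of these polynomials in $s$ to have coefficient norm one, and pass to a subsequence on which they converge. The limits are nonzero and have degree at most one. A limit is constant whenever $a$ does not tend to $z_0$. Their product $r_0$ is therefore nonzero and has degree less than $k_j$.

After multiplication by $(1-ic\delta s)^M$, each substituted $g_l$ is a polynomial of degree at most $M$ in each of $s,t$. Also $|1-ic\delta s|\to1$. Rescale (9) by the positive normalizing constants and apply Lemma 4. It follows that $|r_0(s)|^2t^{2j-2}F_{k_j}(s,t)$ is a sum of squared moduli of polynomials. Taking real and imaginary parts contradicts Lemma 5.

*Step 5: passage to the torus.* Fix $\delta$ so that Steps 2 and 4 apply. Since $\mathcal C$ is closed, there is $\epsilon_0>0$ such that
$$H=H_\delta+\epsilon_0\sum_{j=0}^{n_2}t^{2j}=\sum_{j=0}^{n_2}c_j(z)t^{2j}$$
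is outside $\mathcal C$. Both $H$ and $c_{n_2}$ are strictly positive, the latter because $J+1\le n_2$ and $b_{J+1}\ge0$.

By (10), $c_j$ is a real combination of the functions $\operatorname{Re}z^l$ with $0\le l\le n_1+n_2-2j$. Replace each $z^l$ by a monomial $z_1^{l_1}z_2^{l_2}$ with
$$l_1+l_2=l,\qquad 0\le l_1\le n_1-j,\qquad 0\le l_2\le n_2-j.$$
This gives $C_j\in\mathcal T(n_1-j,n_2-j)$ with $C_j(z,z)=c_j(z)$. In particular, $C_{n_2}(z_1,z_2)=c_{n_2}(z_1)>0$. Define
$$T_\epsilon(z_1,z_2)=\sum_{j=0}^{n_2}C_j(z_1,z_2)\Big(\frac{|z_1-z_2|}{\epsilon}\Big)^{2j}\in\mathcal T(n_1,n_2).$$

Because $C_{n_2}$ has a positive minimum, there is $t_0$ such that $\sum C_jt^{2j}>0$ on all of $\mathbb T^2$ for $t\ge t_0$. For $0\le t\le t_0$, the sum is positive on the diagonal, and hence on a fixed neighborhood of it. For small $\epsilon$, that neighborhood contains all points with $|z_1-z_2|\le\epsilon t_0$. Thus $T_\epsilon>0$ for small $\epsilon$.

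Suppose $T_\epsilon$ has a $(\kappa-1,M)$-certificate along a sequence $\epsilon\to0$. After normalization and passage to a subsequence, the multipliers converge to a nonzero polynomial $r$. By Hurwitz's theorem, $r$ is stable. Therefore $r(0,0)\ne0$, and $r(z,z)$ is a nonzero polynomial of degree less than $\kappa$.

Substitute $z_1=z$ and $z_2=z\zeta(\epsilon t/2)$ in the certificates, and multiply by $|1-i\epsilon t/2|^{2M}$. The squared functions become polynomials of degree at most $M$ in each of $z,t$. Since $|z_1-z_2|/\epsilon\to|t|$, the left sides converge to $|r(z,z)|^2H(z,t)$. Lemma 4 gives $H\in\mathcal C$, a contradiction. Any sufficiently small $\epsilon$ proves the theorem. ∎

### E. Proof of Theorem 2

By Hurwitz's theorem and Lemma 4, the elements of $\mathcal T(n_1,n_2)$ that have a $(\kappa-1,M)$-certificate form a closed set. Let $\mathcal O$ be the set of strictly positive elements with no such certificate. It is open and invariant under positive scaling, and it is nonempty by Theorem 1.

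On pairs of real polynomials of bidegree at most $(n_1,n_2)$, consider the map
$$\Psi(p,q)=|p|^2-|q|^2\in\mathcal T(n_1,n_2).$$
It vanishes at $(1,z_1^{n_1})$. Its derivative there is
$$(\dot p,\dot q)\longmapsto2\operatorname{Re}\big(\dot p-z_1^{-n_1}\dot q\big),$$
which is onto $\mathcal T(n_1,n_2)$. So $\Psi$ maps every neighborhood of this pair onto a neighborhood of zero.

Choose an open neighborhood in which $p$ has no zero in $\overline{\mathbb D}^2$. Its intersection with $\Psi^{-1}(\mathcal O)$ is nonempty and open. Removing a proper algebraic subset, we may also assume that $p,q$ are coprime and that $\deg p=n_1+n_2$. For these pairs, $|G|<1$ on $\mathbb T^2$, and the maximum principle gives $\|G\|_\infty<1$.

A contractive realization of order $N\le M$ gives a $(d,M)$-certificate by Lemma 3. Necessarily $d\ge\kappa$, so
$$N\ge\deg\chi\ge n_1+n_2+2\kappa=L.$$
This proves part 2. Part 1 follows from Lemma 2, since $M\ge L$. ∎

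### F. Proof of Theorem 3

*Step 1: reduction to a smooth curve.* Contractive matrices of fixed block sizes form a compact set, and their transfer functions depend continuously on them at each point of $\mathbb D^2$. Smaller realizations can be padded with zeros. It therefore suffices to find realizations with fixed bounds on $n_h,n_v$ for a dense set of plants.

Replacing $G(z)$ by $aG(az)$ with $a\uparrow1$, we may assume that $p$ has no zero in $\overline{\mathbb D}^2$ and that $T=\Psi(p,q)>0$. These are open conditions. Regard $T$ as a Laurent polynomial, and let $X\subset\mathbb P^1\times\mathbb P^1$ be the curve of bidegree $(2n_1,2n_2)$ defined by $z_1^{n_1}z_2^{n_2}T=0$.

The linear system spanned by $z_1^{n_1}z_2^{n_2}\mathcal T(n_1,n_2)$ contains the products of $z_1^{n_1}$ or $1+z_1^{2n_1}$ with $z_2^{n_2}$ or $1+z_2^{2n_2}$. It thus has no base points, and its general member is smooth by Bertini's theorem. The map $\Psi$ is polynomial, and its image has interior by the derivative computed in Appendix E. After a small perturbation of $(p,q)$, the curve $X$ is therefore smooth. It is then irreducible, of genus
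$$\mathfrak g=(2n_1-1)(2n_2-1).$$

*Step 2: a function of norm $-1$.* Use a tilde for the action of the involution $(z_1,z_2)\mapsto(1/z_1,1/z_2)$ on functions and divisors. The involution preserves $X$. Let $Y$ be the quotient curve.

A real point of $Y$ comes from a point of $X$ with $\bar z=z$ or $\bar z=1/z$. The second case is excluded because $T>0$ on $\mathbb T^2$. The function $s=(1-z_1)/(1+z_1)$ satisfies $\tilde s=-s$. Hence $s^2$ belongs to $\mathbb R(Y)$ and is nonnegative at real points.

By Lemma 6, $s^2=a^2+c^2$ with $a,c\in\mathbb R(Y)$. Here $c\ne0$, because $s\notin\mathbb R(Y)$. The function $\phi=(a+s)/c$ satisfies $\phi\tilde\phi=-1$. If $E_0$ is its polar divisor, then $\operatorname{div}\phi=\tilde E_0-E_0$.

The sum of the images of a point under conjugation and the involution is a real invariant divisor $\Omega$ of degree four. Choose $l\in\mathbb Z$ with
$$\mathfrak g\le\deg(E_0+l\Omega)\le\mathfrak g+3.$$
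By Riemann–Roch, there is a nonzero $v\in\mathbb R(X)$ such that $E=E_0+l\Omega+\operatorname{div}v\ge0$. Replace $\phi$ by $\phi\tilde v/v$. We still have $\phi\tilde\phi=-1$, and now $\operatorname{div}\phi=\tilde E-E$.

*Step 3: two squares of controlled degree.* Put $d=n_1n_2-n_2+2\ge n_1$. The polar divisors $\Delta_1,\Delta_2$ of $z_1,z_2$ on $X$ have degrees $2n_2,2n_1$.

For real polynomials $g_1,g_2$ of bidegree at most $(d,n_2)$, the function $g_1-\phi g_2$ on $X$ has poles bounded by $E+d\Delta_1+n_2\Delta_2$. This divisor has degree at least $\mathfrak g+4n_1n_2>2\mathfrak g-2$. Its real Riemann–Roch space therefore has dimension at most
$$2n_2d+2n_1n_2+4.$$
The pairs $(g_1,g_2)$ form a space of dimension
$$2(d+1)(n_2+1)=2n_2d+2n_1n_2+6.$$
Thus some nonzero pair satisfies $g_1=\phi g_2$ on $X$.

The nonzero Laurent polynomial $g_1\tilde g_1+g_2\tilde g_2$ vanishes on $X$, so it equals $\omega T$ for a real Laurent polynomial $\omega$. Since $X$ is irreducible, the extreme exponents of $T$ in $z_1$ and $z_2$ are exactly $\pm n_1$ and $\pm n_2$. Hence $\omega$ depends only on $z_1$, with exponents between $-(d-n_1)$ and $d-n_1$. It is nonnegative on $\mathbb T$.

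By the Fejér–Riesz theorem, $\omega=|r|^2$ on $\mathbb T$ for a real polynomial $r(z_1)$ of degree at most $d-n_1$ with no zero in $\mathbb D$. With $p_0=rp$ and $g_0=rq$, we obtain
$$|p_0|^2=|g_0|^2+|g_1|^2+|g_2|^2\quad\text{on }\mathbb T^2.\tag{14}$$

*Step 4: lossless embedding.* Write $g^\#=z_1^dz_2^{n_2}\tilde g$, and define
$$\Phi=\begin{bmatrix}g_1&-g_2^\#\\ g_2&g_1^\#\end{bmatrix},\qquad U=\frac1{p_0}\begin{bmatrix}g_0I_2&-\operatorname{adj}\Phi\\ \Phi&g_0^\#I_2\end{bmatrix}.$$
On $\mathbb T^2$, we have $\operatorname{adj}\Phi=z_1^dz_2^{n_2}\Phi^*$ and $\Phi^*\Phi=\Phi\Phi^*=(|g_1|^2+|g_2|^2)I_2$. By (14), $U$ is unitary almost everywhere on $\mathbb T^2$, and
$$\det U=(p_0^\#/p_0)^2.$$
The matrix $U$ is analytic on $\mathbb D^2$, and $U_{11}=G$. Lemma 1 gives an orthogonal realization with $n_h\le2d$ and $n_v\le2n_2$. Keeping only the first input and output gives a contractive realization of $G$ of order at most $2d+2n_2=2n_1n_2+4$. ∎

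### G. Proof of Theorem 4

The function in part 1 is $(1+G)/(1-G)$, and $|G|<1$ on $\overline{\mathbb D}^2$. Part 1 therefore follows from Lemma 2 and Theorem 2.

For part 2, the dissipation inequality of the controller is
$$V(u_c)-V(y_c)\le u_cy_c-\rho_cy_c^2-\nu_cu_c^2.$$
Adding the instances $(u_c,y_c)=(1,-1)$ and $(-1,1)$ gives $\rho_c+\nu_c\le-1$. Hence (4) implies $\rho_p+\nu_p>1$.

Put $a=\frac12-\nu_p$ and $b=\rho_p-\frac12$, so that $a<b$. Since $uy\le(u^2+y^2)/2$, the plant model is dissipative for the supply rate $au^2-by^2$. Apply (3) at $x=0$ and divide by $u^2$. Let $u\to\infty$ for a linear model, and $u\to0$ for a nonlinear one. This gives $a\ge bG(0)^2$.

It follows that $b(1-G(0)^2)>0$, so $b>0$. As $au^2-by^2\le b(u^2-y^2)$, dividing the storage function by $b$ shows that the model is FGS$(1)$. Its order is at least $L$ by Theorem 2.

Conversely, choose $\gamma$ with $\|G\|_\infty<\gamma<1$. Theorem 3, applied to $G/\gamma$, gives an FGS$(\gamma)$ realization of $G$ of order at most $2n_1n_2+4$. The controller is FGS$(1)$. Since $uy\ge-(u^2+y^2)/2$, for any $K,K'>0$ the two systems have the levels
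$$(\rho_p,\nu_p)=\big(K-\tfrac12,\,-K\gamma^2-\tfrac12\big),\qquad(\rho_c,\nu_c)=\big(K'-\tfrac12,\,-K'-\tfrac12\big).$$
With $K'=K(1+\gamma^2)/2$, both sums in (4) equal $K(1-\gamma^2)/2-1$. This is positive for large $K$. ∎
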